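\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}

\title{Minimax Results on Filtering and Oracle Convergence for Learning-Based Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning-based model predictive control (LBMPC) corrects a nominal linear model with an oracle, which is a statistical estimate of the unmodeled dynamics. Aswani, Gonzalez, Sastry, and Tomlin bounded the uniform error of a kernel oracle by $h+k^{-(r+1)/(2r+3)}$. Here $h$ is the radius at which the trajectory covers the region of interest, $k$ is the number of noisy state measurements per control period, and $r$ is the order of a filter. This note determines the optimal rate. For $\beta$-H\"older dynamics in $d$ state and input variables, observed in closed loop for $n$ periods, the rate is
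\[
h^\beta+\nu^{\beta/(2\beta+d)}+\nu^{(\beta+1)/(2\beta+d+3)}+\Big(\frac{\log n}{k}\Big)^{\beta/2},\qquad \nu=\frac{h^d\log k}{k}.
\]
The first part proves lower bounds along a single trajectory. The second part constructs a filter that pools measurements across control periods, and shows that the same kernel oracle attains the rate when it uses this filter. The bounds agree up to constants for Gaussian noise when $\beta\neq d$ and $n\geq h^{-3d}$. Otherwise, and for bounded noise, they agree up to logarithmic factors.
\end{abstract}

\section{Introduction}

This note sharpens Theorem 4 of \cite{note}, which is the statistical result behind the convergence of learning-based model predictive control (LBMPC) with a nonparametric oracle \cite{lbmpc}. It has two parts. Section \ref{section:limits} gives lower bounds for every oracle. Sections \ref{section:filter} and \ref{section:conv} construct an oracle that attains them and derive the consequence for the control law.

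The state $x\in\R^p$ and input $u\in\R^m$, where $p,m\geq1$, obey the ordinary differential equation (ODE)
\begin{equation}
\label{eqn:model}
\dot x=f(x,u)=A_cx+B_cu+g_c(x,u),
\end{equation}
with $A_c,B_c$ known and $g_c$ unknown. We scale time so that the input has a constant, known value $u_i$ on each control period $[i,i+1)$. Write $z=(x,u)$ and $d=p+m$, and let $\Phi_t(z)$ be the state reached from $x$ after time $t$ under the constant input $u$. Then $X_i=(x_i,u_i)$ satisfies
\[
x_{i+1}=\Phi_1(X_i)=Ax_i+Bu_i+g(X_i),
\]
where $A=e^{A_c}$, $B=\int_0^1e^{A_ct}B_c\,dt$, and $g(z)=\Phi_1(z)-Ax-Bu$. The oracle must estimate $g$ from the inputs and the measurements
\[
\xi_{i,l}=\Phi_{l/k}(X_i)+\epsilon_{i,l},\qquad 0\leq i<n,\quad 1\leq l\leq k.
\]

Throughout, $n\geq2$, $k\geq3$, and $0<h\leq1$. The norm $\|\cdot\|$ is the maximum norm, $\cB_\delta(z)$ is its closed ball, and $[z]_\iota$ is a coordinate of $z$. The H\"older norm $\|F\|_{\beta,\mathcal D}$ is the least number that bounds, on $\mathcal D$, all partial derivatives of $F$ of order at most $q=\lceil\beta\rceil-1$ and the $(\beta-q)$-H\"older constants of those of order $q$. We omit $\mathcal D$ when it is the whole space. A variable $Z$ is $s^2$-sub-Gaussian if $\mathbb Ee^{tZ}\leq e^{t^2s^2/2}$ for all $t\in\R$. Our assumptions are as follows.
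\begin{enumerate}
\item[(A1)] $\|g_c\|_\beta\leq L$ for some $\beta\geq1$. The case $\beta=1$ is that of Lipschitz dynamics.
\item[(A2)] For some filtration $(\cF_i)$, each $X_i$ is $\cF_i$-measurable and lies in $\cB_R(0)$. The vectors $\epsilon_{i,l}$ are $\cF_{i+1}$-measurable with $\sigma^2$-sub-Gaussian coordinates, and $\cF_i,\epsilon_{i,1},\ldots,\epsilon_{i,k}$ are mutually independent.
\item[(A3)] The region $\cZ\subseteq\cB_R(0)$ is convex and contains a ball $\cB_{r_0}(z_*)$ with $r_0>0$.
\end{enumerate}
These allow arbitrary feedback from past measurements. They also allow the bounded, zero-mean noise of \cite{note}, whose law may be unknown. As in \cite{note}, sufficient excitation means a finite sample cover (FSC), which is the event
\[
\mathcal C_h=\Big\{\cZ\subseteq\textstyle\bigcup_{i<n}\cB_{h/2}(X_i)\Big\}.
\]
We assume no mixing, stationarity, or density for the $X_i$.

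Theorem 4 of \cite{note} estimates each state with a local polynomial filter of order $r$, and then applies an $L2$-regularized Nadaraya-Watson (L2NW) estimator. Under an FSC its uniform error is
\begin{equation}
\label{eqn:old}
O(h)+O_p\big(k^{-(r+1)/(2r+3)}\big).
\end{equation}
The exponent of $k$ is below $1/2$, however smooth the system and however dense the cover. Our main result (Theorem \ref{theorem:main}) replaces (\ref{eqn:old}) with
\begin{equation}
\label{eqn:rate}
\cR=h^\beta+\nu^{\frac{\beta}{2\beta+d}}+\nu^{\frac{\beta+1}{2\beta+d+3}}+\Big(\frac{\log n}{k}\Big)^{\beta/2},\qquad\nu=\frac{h^d\log k}{k},
\end{equation}
except that the second term has an extra factor $\log k$ when $\beta=d$. Theorem \ref{theorem:lower} shows that all four terms are needed. The third term overtakes the second exactly when $\beta>d$.

The closest later work concerns vector fields of uncontrolled ODEs. Sch\"otz \cite{schotz} treats short trajectories with known initial states. He also treats long trajectories, which are smoothed in time before being interpolated in space. Lower bounds for both models are in \cite{schotzsiebel}. Henneuse \cite{henneuse} pools trajectories of a Lipschitz field whose initial states are independent and observed exactly. In our problem the initial states are unobserved and depend on past noise, so pooling becomes an errors-in-variables problem with an adaptive design. Kuang and Lin \cite{kuanglin} remove errors-in-variables bias for parametric continuous-time systems. Evdokimov and Zeleneev \cite{evdokimov} reduce it to third or fourth order in nonparametric regression, using an instrument and a smooth design density. To our knowledge, the optimal rate under an FSC was not known for any $\beta$.

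\section{Limitations on Learning from a Finite Sample Cover}
\label{section:limits}

We start with the lower bounds. In this section $\cZ=[1,2]^d$, $x_0=0$, and the noise vectors are independent $N(0,\sigma^2\mathbb I)$ with $0<\sigma\leq1$. Constants $c,C$ depend only on $\beta,p,m,A_c,B_c$.

The system is deterministic and cannot be reset, so measurements from other periods carry information about each state. The first lemma shows that one trajectory can nevertheless imitate independent trials with hidden initial states. Let $e_\iota$ denote the unit vectors. For a Lipschitz function $\phi:\R^d\to\R$, define the displacement $\Delta_\phi(z,t)$ by
\[
\partial_t\Delta_\phi=\phi(z+\Delta_\phi e_1),\qquad\Delta_\phi(z,0)=0.
\]
Fix a smooth $\omega:\R\to[0,1]$ that equals one on $[-1/4,1/4]$ and is supported in $(-1/2,1/2)$.

\begin{lemma}
\label{lemma:trials}
For each $L'$ there are constants $L,R,c_1>0$ with the following property. Let $M\leq c_1n/\log n$ and $z_1,\ldots,z_M\in\cZ$. There is an input sequence such that, for all offsets $a_1,\ldots,a_M\in[-1,1]$ and all $\phi:\R^d\to[-2,2]$ with $\|\phi\|_\beta\leq L'$, some $g_c$ satisfies (A1), (A2), and the following.
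\begin{enumerate}[(a)]
\item Each point $z_j+a_je_1$ is one of the $X_i$.
\item $\Phi_1(z)=x+\Delta_\phi(z,1)e_1$ for $z\in\cZ$.
\item After known constants are subtracted and entries that are pure noise are discarded, the data consist of $M$ independent vectors
\begin{equation}
\label{eqn:trial}
a_j\mathbf v+S_\phi(z_j+a_je_1)+N(0,\sigma^2\mathbb I).
\end{equation}
Here $\mathbf v$ is a known vector with $\|\mathbf v\|_2^2\leq Ck$. The vector $S_\phi(z)$ has the entries $\Delta_\phi(z,l/k)$ and $\Delta_\phi(z,1-l/k)$, $1\leq l\leq k$, in fixed positions, and it is zero elsewhere.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G=\lceil\beta\log_2n\rceil$. We store the offsets in the function
\[
\mu(t)=2^{-G}\textstyle\sum_ja_j\,\omega\big(n(t-3p-7)-j\big).
\]
The summands have disjoint supports, so $\|\mu\|_\beta\leq C2^{-G}n^\beta\leq C$. Define
\begin{gather*}
F_0=\phi\,e_1,\qquad F_\iota=([u]_1-3\iota)e_\iota\quad(1\leq\iota\leq p),\\
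F_{p+1}=(\log2)[x]_1e_1,\qquad F_{p+2}=\mu([u]_1)e_1.
\end{gather*}
Set $F=\sum_{\iota=0}^{p+2}\omega\big(([u]_1-3\iota-3/2)/2\big)F_\iota$ and $f(x,u)=F(x,u)-F(x,-u)$. Then $f=F_\iota$ when $[u]_1\in[3\iota+1,3\iota+2]$, and negating the input reverses the flow. Take $R=3p+8$. Let $g_c$ be $f-A_cx-B_cu$ multiplied by a fixed smooth function of compact support that equals one on $\cB_R(0)$. This gives (A1).

Trial $j$ starts at the origin and has five stages.
\begin{enumerate}
\item One period with $[u]_1=3p+7+j/n$ moves the state to $2^{-G}a_je_1$.
\item Then $G$ periods with $[u]_1=3p+4$ move it to $a_je_1$.
\item One period with $[u]_1=3\iota+[z_j]_\iota$, for each $1\leq\iota\leq p$, adds the state part of $z_j$.
\item The input part of $z_j$ is applied for one period.
\item All these inputs are negated and applied in reverse order. This returns the state exactly to the origin.
\end{enumerate}
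Unspecified input coordinates are zero. A trial lasts $2(G+p+2)$ periods, so $M$ trials fit if $c_1$ is small. In the remaining periods $u=0$ and the state rests at the origin. These paths, and the paths of duration one that start in $\cZ$, have $\|x\|\leq5$ and $\|u\|\leq R$. The cutoff therefore has no effect on them, and (A2), (a), and (b) follow.

During a trial, the state is the sum of a known path, $a_j$ times a known profile, and the displacement produced in stage 4 and its reversal. The sampled profile $\mathbf v$ satisfies $\|\mathbf v\|_2^2\leq2k\big(\sum_{i=0}^G4^{i-G}+p+1\big)$. This proves (c).
\end{proof}

\begin{theorem}
\label{theorem:lower}
There are constants $L,R,C_0,c_0>0$ for which the following holds. Suppose $n\geq C_0h^{-d}\log^2n$ and $\log n\leq\sigma^2k$. Put $\eta=\sigma/\sqrt k$ and
\[
\underline{\cR}=h^\beta+(\sigma^2\nu)^{\frac{\beta}{2\beta+d}}+(\sigma^2\nu)^{\frac{\beta+1}{2\beta+d+3}}+
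\begin{cases}\eta^\beta(\log n)^{\beta/2},&n\geq h^{-3d},\\ \eta^\beta(\log n)^{-\beta/2},&n<h^{-3d}.\end{cases}
\]
There are a deterministic input sequence and a family $\mathcal G$ of functions $g_c$, each giving a trajectory that satisfies (A1), (A2), and $\mathcal C_h$, such that every estimator $\hat g$ has
\[
\sup_{g_c\in\mathcal G}\PP\Big(\sup_{z\in\cZ}\|\hat g(z)-g(z)\|\geq c_0\underline{\cR}\Big)\geq\frac14.
\]
\end{theorem}

\begin{proof}
We use the inequalities of Le Cam and Fano \cite[Chapter 2]{tsybakov}. They imply that every estimator has error at least $s$ with worst-case probability at least $1/4$ in either of two situations:
\begin{itemize}
\item Two priors have targets at distance at least $2s$, and their data laws are within $1/2$ in total variation.
\item There are $Q\geq16$ hypotheses with targets at pairwise distance at least $2s$, and each data law has Kullback-Leibler divergence at most $\frac14\log Q$ from a common law.
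\end{itemize}
It suffices to treat each term of $\underline\cR$ separately. Increasing $C_0$ makes $n$ as large as needed. The hypotheses also give $\eta^2\leq1/\log n$ and $\sigma^2\nu\leq k^{-1/2}$.

Let $\cN$ be the regular grid in $\cZ$ with spacing $h'=1/\lceil2/h\rceil\in[h/3,h/2]$. Every point of $\cZ$ is within $h/4$ of $\cN$, and a cube of side $w\geq h$ contains at most $(4w/h)^d$ grid points. For $0<w\leq1/2$ define the bump
\[
\omega_{y,w}(z)=\tfrac14w^\beta\textstyle\prod_{\iota=1}^d\omega([z-y]_\iota/w).
\]
Its H\"older norm is bounded by a constant. For $\phi=\omega_{y,w}$ we have $0\leq\Delta_\phi(z,t)\leq w^\beta/4$ when $0\leq t\leq1$. We also have $\Delta_\phi(y,1)=w^\beta/4$, while $\Delta_\phi(z,\cdot)=0$ if $\|z-y\|\geq w/2$. In Cases 1--3 we apply Lemma \ref{lemma:trials} with one trial at each grid point and with zero offsets, so $\mathcal C_h$ holds.

\emph{Case 1: the first term.} Take $\phi=0$ or $\phi=\omega_{y,h'}$, where $y$ is the center of a grid cell. The data laws are equal, and the targets differ by at least $ch^\beta$.

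\emph{Case 2: the second term.} Let $w=c(\sigma^2\nu)^{1/(2\beta+d)}$ with $c$ small. By Case 1 we may assume $w\geq h$. Take $\phi=\omega_{y,w}$ for $Q\geq1/w$ centers $y\in\cZ$ that are $w$-separated. The targets are $w^\beta/4$-separated. The divergence from the law with $\phi=0$ is at most
\[
C(w/h)^dkw^{2\beta}/\sigma^2=Cc^{2\beta+d}\log k.
\]
Since $Q\geq c^{-1}k^{1/(4\beta+2d)}$, Fano's inequality applies.

\emph{Case 3: the third term.} Let $w=c(\sigma^2\nu)^{1/(2\beta+d+3)}$. Again we may assume $w\geq h$. We may also assume $w\geq1/k$, because otherwise $w^{\beta+1}\leq k^{-\beta}\leq\eta^\beta(\log n)^{-\beta/2}$ and Case 4 suffices. Take $\phi=1+\omega_{y,w}$ for $Q\geq1/w$ centers $y\in\{3\}\times[1,2]^{d-1}$ that are $w$-separated.

A path from $z\in\cZ$ moves at unit speed until it meets the bump. For $t\leq1$, the difference $\Delta_\phi(z,t)-t$ therefore vanishes unless $\|z-(y-e_1)\|<w/2$ and $t>1-w/2$, and it always lies in $[0,w^{\beta+1}/8]$. The path from $y-e_1$ spends the times $[1-w/4,1]$ on the plateau of the bump, so the targets are $w^{\beta+1}/16$-separated. At most $2kw$ entries of each trial are affected. The divergence from the law with $\phi=1$ is thus at most
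\[
C(w/h)^d(kw)w^{2\beta+2}/\sigma^2=Cc^{2\beta+d+3}\log k.
\]
Since $Q\geq c^{-1}k^{1/(4\beta+2d+6)}$, Fano's inequality applies again.

\emph{Case 4: the term $\eta^\beta(\log n)^{-\beta/2}$, for any admissible $n$.} By Case 1 we may assume $h<\eta$. Let $w=c\eta/\sqrt{\log n}$ and $\phi_\pm=\pm w^\beta\sin([x]_1/w)$. At a point where the sine equals one, $|\Delta_{\phi_\pm}|\leq w$, and hence $\pm\Delta_{\phi_\pm}(z,1)\geq w^\beta\cos1$. So the targets differ by at least $w^\beta$.

Use $\lceil C_1\log n\rceil$ trials at each grid point, which is allowed if $C_0$ is large. Draw the offsets independently from $N(0,\eta^2/4)$. Each has $\PP(|a_j|>1)\leq2n^{-2}$. Given $z\in\cN$, at least $\eta/h$ grid points differ from $z$ only in the first coordinate and by at most $\eta$. Each trial at such a point starts within $h/4$ of $z$ with probability at least $c'h/\eta$. For large $C_1$, the probability that none does is at most $n^{-2}$. Hence the event that $\mathcal C_h$ holds and all $|a_j|\leq1$ has probability at least $1-3/n$. Our prior is the law of the offsets conditioned on this event.

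First consider (\ref{eqn:trial}) with unconditioned offsets. Put $\vartheta_+=([z_j]_1+a_j)/w$ and $\vartheta_-=\vartheta_++\pi$, modulo $2\pi$. For both signs, $S_{\phi_\pm}(z_j+a_je_1)$ is the same function of $\vartheta_\pm$. Let $U$ be the sum of the other two terms in (\ref{eqn:trial}). Given $U$, the offset is Gaussian with variance
\[
s^2=\big(4/\eta^2+\|\mathbf v\|_2^2/\sigma^2\big)^{-1}\geq\eta^2/C.
\]
The $l$-th Fourier coefficient of the conditional law of $\vartheta_\pm$ thus has modulus $\exp(-l^2s^2/(2w^2))$, which is at most $n^{-2l^2}$ if $c$ is small. This law is therefore within $2n^{-2}$ of uniform in total variation. So the laws of $(U,\vartheta_+)$ and $(U,\vartheta_-)$ are within $4n^{-2}$ of each other. Summing over trials and accounting for the conditioning, the two data laws are within $4/n+6/n\leq1/2$.

\emph{Case 5: the term $\eta^\beta(\log n)^{\beta/2}$, for $n\geq h^{-3d}$.} Let $w=c\eta\sqrt{\log n}\leq c$. Fix $y\in\cZ$, and take $\phi=0$ or $\phi=\omega_{y,w}$. Use a block of $Q=\lfloor c_1n/(|\cN|\log n)\rfloor$ trials at each $z\in\cN$. If $\|z-y\|\geq w/2$, all offsets in the block are zero. In each other block, independently, one uniformly chosen trial has offset zero and the rest have offset $w$. Then $\mathcal C_h$ always holds.

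Let $P_*$ be the data law obtained when the chosen trials also have offset $w$. Under $P_*$ every trial starts outside the bump, so $P_*$ is the same for both choices of $\phi$. Changing one offset from $w$ to zero shifts the mean by a vector of squared length at most $Ckw^2$. The likelihood ratio of this shift has mean one under $P_*$, and its second moment is at most $e^{Ckw^2/\sigma^2}\leq n^{1/6}$ if $c$ is small. The likelihood ratio of a block is the average of $Q$ independent ratios of this kind. Since $|\cN|\leq4^dn^{1/3}$, either mixture law $P$ satisfies
\[
1+\chi^2(P,P_*)\leq(1+n^{1/6}/Q)^{|\cN|}\leq\exp(Cn^{-1/6}\log n).
\]
For large $n$, both mixtures are within $1/4$ of $P_*$ in total variation, and Le Cam's inequality applies.
\end{proof}

\begin{remark}
The testing arguments applied after Lemma \ref{lemma:trials} have precedents. Cases 1 and 2 use standard bumps, as \cite{schotzsiebel} does for ODEs. Placing a bump where the trajectories end, as in Case 3, is the device used in \cite{henneuse} for Lipschitz vector fields. Case 4 is an analog of the deconvolution bounds in \cite{fantruong,genovese}. Case 5 uses the second moment method for sparse mixtures \cite{ingster}.
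\end{remark}

\begin{remark}
The exponents are also optimal for bounded noise. Take $\sigma^{-2}=2\log(16pnk)$, and condition each noise coordinate to lie in $[-1,1]$. This changes the data law by at most $1/8$ in total variation. Theorem \ref{theorem:lower} therefore holds for this bounded, zero-mean, identically distributed noise, with the stated $\sigma$ and with probability $1/8$.
\end{remark}

\begin{remark}
The bound (\ref{eqn:old}) is stated for arbitrary $\cZ$, and some condition like (A3) is needed to improve it. If $\cZ$ is the single point $y-e_1$, then Case 3 with one trial, two hypotheses, and $w=ck^{-1/(2\beta+3)}$ gives the lower bound $ck^{-(\beta+1)/(2\beta+3)}$ for $\sigma=1$. This is the exponent in (\ref{eqn:old}) with $r=\beta$.
\end{remark}

\section{Nonparametric Filtering Across Control Periods}
\label{section:filter}

We now return to the general model (A1)--(A3). Let $\cW$ be a known compact convex set containing $0$ and $g(\cZ)$. The disturbance polytope of LBMPC can serve, as can the ball of radius $Le^{\|A_c\|}$. From here on, constants may depend on $\beta,p,m,A_c,B_c,L,R,r_0,\sigma,\cW$, but not on $n,k,h$ or on a confidence parameter $\alpha\in(0,1/2]$. Define $\nu_\alpha$ and $\cR_\alpha$ as in (\ref{eqn:rate}), with $\log(k/\alpha)$ and $\log(n/\alpha)$ in place of $\log k$ and $\log n$. If $\beta=d$, multiply the second term of $\cR_\alpha$ by $\log k$.

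The intuition behind the filter is that the endpoints of a period are hard to estimate, while a time average can be estimated to order $k^{-1/2}$. A short time average determines the initial state, so we use it as a label for recognizing similar periods. We then estimate both endpoints as functions of the label. We begin with the regularity of the flow.

\begin{lemma}
\label{lemma:flow}
For $t,t'\in[0,1]$, the map $\Phi_t-\Phi_0$ is $Ct$-Lipschitz on $\R^d$. On any fixed bounded cube $\mathcal D$,
\[
\|\Phi_t-\Phi_{t'}\|_{\beta,\mathcal D}\leq C|t-t'|,\qquad\sup_{z\in\mathcal D}\|t\mapsto\Phi_t(z)\|_{\beta+1,[0,1]}\leq C.
\]
\end{lemma}

\begin{proof}
The map $\varphi_t(z)=(\Phi_t(z),u)$ is the flow of the Lipschitz field $F=(f,0)$. By Gronwall's inequality it is $C$-Lipschitz on $\R^d$ and bounded on $\mathcal D$. If $q\geq1$, the flow is $C^q$ \cite[Chapter V]{hartman}. For $1\leq j\leq q$, its $j$-th derivative in $z$ solves $\dot Y=DF(\varphi_t)Y+T_j$. Here $T_1=0$, and $T_j$ is a polynomial in the $D^iF(\varphi_t)$ with $2\leq i\leq j$ and the $D^i\varphi_t$ with $1\leq i<j$.

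By induction on $j$, the coefficients of this linear equation are bounded and $(\beta-q)$-H\"older in $z$. Gronwall's inequality, applied to $Y$ and to the difference of its values at two points, gives the same properties for $Y$. Hence $\|f\circ\varphi_t\|_{\beta,\mathcal D}\leq C$ for every $\beta\geq1$. The first two claims follow by integrating $\partial_t\Phi_t=f\circ\varphi_t$. The last follows by differentiating (\ref{eqn:model}) $q$ times in $t$.
\end{proof}

Fix $t_0\in(0,1]$ so that $\Phi_t-\Phi_0$ is $\frac12$-Lipschitz for $t\leq t_0$. Define the \emph{label}
\[
\Lambda(z)=\Big(\frac1{t_0}\int_0^{t_0}\Phi_t(z)\,dt,\ u\Big),\qquad\gamma_i=\Lambda(X_i).
\]
Since $\Lambda$ differs from the identity by a $\frac12$-Lipschitz map, it is a bijection of $\R^d$ with
\begin{equation}
\label{eqn:bilip}
\tfrac12\|z-z'\|\leq\|\Lambda(z)-\Lambda(z')\|\leq\tfrac32\|z-z'\|.
\end{equation}
Next, fix a polynomial $K$ with $\int_0^1K(t)\,dt=1$ and $\int_0^1t^jK(t)\,dt=0$ for $1\leq j\leq q+1$. The endpoint filter with window $\tau\in[0,1]$ is
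\[
E_\tau(z)=\int_0^1K(t)\big(\Phi_{\tau t}(z),\ \Phi_{1-\tau t}(z)\big)\,dt.
\]
We want to estimate $E_0(z)=(x,\Phi_1(z))$. With $\tau_j=2^{-j}$, put
\[
D_0=E_1\circ\Lambda^{-1},\qquad D_j=(E_{\tau_j}-E_{\tau_{j-1}})\circ\Lambda^{-1}\quad(j\geq1).
\]

\begin{lemma}
\label{lemma:levels}
On any fixed bounded cube $\mathcal D$, and for all $j,J\geq0$,
\[
\|D_j\|_{\beta,\mathcal D}\leq C\tau_j,\qquad\sup_{\mathcal D}\Big\|E_0\circ\Lambda^{-1}-\sum_{j=0}^JD_j\Big\|\leq C\tau_J^{\beta+1}.
\]
\end{lemma}

\begin{proof}
By (\ref{eqn:bilip}) and the boundedness of $\Lambda(0)$, the set $\Lambda^{-1}(\mathcal D)$ lies in a fixed cube. On that cube, Lemma \ref{lemma:flow} bounds the H\"older norms of $\Lambda$ and $E_1$ by $C$, and that of $E_{\tau_j}-E_{\tau_{j-1}}$ by $C\tau_j$. We also have $\|\Lambda^{-1}\|_{\beta,\mathcal D}\leq C$. For $q=0$ this follows from (\ref{eqn:bilip}). For $q\geq1$ it follows by repeatedly differentiating $D(\Lambda^{-1})=(D\Lambda)^{-1}\circ\Lambda^{-1}$, where $\|(D\Lambda)^{-1}\|\leq2$. The chain rule now gives the first claim.

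The sum in the second claim equals $E_{\tau_J}\circ\Lambda^{-1}$. Expand $t\mapsto\Phi_t(z)$ to order $q+1$ at $t=0$ and at $t=1$. The moment conditions on $K$ remove the nonconstant terms, and Lemma \ref{lemma:flow} bounds the remainder by $C\tau_J^{\beta+1}$.
\end{proof}

\begin{remark}
A correction $D_j$ from a short window is observed with large noise, but it varies slowly with the label. It can therefore be averaged over a larger neighborhood. Treating each term of a telescoping sum at its own resolution is the principle of multilevel Monte Carlo \cite{giles}.
\end{remark}

\subsection{Filter Design}

Let $k\geq(q+2)^2$. Divide the measurement indices $l$ of each period into classes $s=0,\ldots,q+1$ according to their residue modulo $q+2$. For $t\in[0,1]$, take the $q+2$ sampling times of class $s$ nearest to $t$, breaking ties to the left. Interpolate the measurements of period $i$ at these times with a polynomial of degree at most $q+1$, and call its value at $t$ the \emph{replicate} $\xi_i^s(t)$.

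\begin{lemma}
\label{lemma:replicate}
For any deterministic $w\in L^2[0,1]$,
\[
\int_0^1w(t)\big(\xi_i^s(t)-\Phi_t(X_i)\big)\,dt=B_i^s+Z_i^s,\qquad\|B_i^s\|\leq C\|w\|_{L^1}k^{-\beta-1}.
\]
Here $Z_i^s$ is a fixed linear combination of the noise vectors in class $s$ of period $i$. Its coordinates are $(C\|w\|_{L^2}^2/k)$-sub-Gaussian.
\end{lemma}

\begin{proof}
Write $\xi_i^s(t)=\sum_l\ell_l(t)\xi_{i,l}$. The interpolation nodes are $(q+2)/k$ apart and within $C/k$ of $t$. So the Lagrange weights $\ell_l(t)$ are bounded, and they vanish unless $|t-l/k|\leq C/k$. They reproduce polynomials of degree $q+1$, so Lemma \ref{lemma:flow} bounds the noiseless interpolation error by $Ck^{-\beta-1}$. The noise term is $Z_i^s=\sum_l(\int w\ell_l)\epsilon_{i,l}$, and the Cauchy-Schwarz inequality gives
\[
\sum_l\Big(\int w\ell_l\Big)^2\leq\frac Ck\sum_l\int_{|t-l/k|\leq C/k}w^2\leq\frac Ck\|w\|_{L^2}^2.\qedhere
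\]
\end{proof}

For $0\leq s\leq q$, let $\hat\gamma_i^s$ be the result of replacing $\Phi_t(X_i)$ by $\xi_i^s(t)$ in the integral that defines $\gamma_i$. Define $\hat D_{j,i}$ in the same way from the integrals that define $D_j(\gamma_i)$, using the last replicate $\xi_i^{q+1}$. All these estimates are computable from the data. By Lemma \ref{lemma:replicate}, their biases are at most $Ck^{-\beta-1}$. The sub-Gaussian parameter is $C/k$ for $\hat\gamma_i^s$ and $C/(k\tau_j)$ for $\hat D_{j,i}$. For a large enough constant $C_2\geq1$, a union bound shows that the event
\[
\Omega=\big\{\|\hat\gamma_i^s-\gamma_i\|\leq\rho\text{ for all }i<n,\ s\leq q\big\},\qquad\rho=C_2\sqrt{\log(n/\alpha)/k},
\]
has probability at least $1-\alpha/2$.

Let $\mathcal A$ be the set of multi-indices $a\in\mathbb Z_{\geq0}^d$ with total degree $|a|\leq q$. A polynomial of degree at most $q$ is determined by its values on $\mathcal A$, so the matrix $V=(a^b)_{a,b\in\mathcal A}$ is invertible. Consider the matrices $\hat V$ whose $(a,b)$ entry is an average of products, each obtained by changing every one of the $|b|$ factors of $a^b$ by at most $1/H$. These satisfy $\|\hat V-V\|\leq C/H$. Fix an integer $H\geq1$ so large that they are all invertible with
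\begin{equation}
\label{eqn:inverse}
\|\hat V^{-1}\|\leq2\|V^{-1}\|,
\end{equation}
and set $H'=6R(Hq+1)/r_0+1$.

Let $J\geq0$ be the least integer with $\tau_J\leq\max\{\nu_\alpha^{1/(2\beta+d+3)},1/k\}$. For $0\leq j\leq J$, the cell size and group size are
\begin{equation}
\label{eqn:delta}
\delta_j=\max\Big\{16h,\ 4\rho,\ (\nu_\alpha/\tau_j^3)^{1/(2\beta+d)}\Big\},\qquad N_j=\Big\lceil\Big(\frac{\delta_j}{16h}\Big)^d\Big\rceil.
\end{equation}
For the rest of this section we assume $\cR_\alpha\leq c_2$, where $c_2$ is a small constant. Then $\tau_J$ is at least half of its defining threshold, so the last entry of the maximum in (\ref{eqn:delta}) is at most $2\nu_\alpha^{1/(2\beta+d+3)}$. We can therefore choose $c_2$ to ensure
\begin{equation}
\label{eqn:small}
k\geq(q+2)^2,\qquad\tau_j\geq\frac1{2k},\qquad k^{-1/2}\leq\delta_j\leq\frac{r_0}{2(Hq+1)}.
\end{equation}

The filter has three steps.

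\emph{Step 1: grouping.} At level $j$, the cell of a point $v\in\delta_j\mathbb Z^d$ is $v+\delta_j[-\frac12,\frac12)^d$. Call $v$ \emph{usable} if, for every $a\in\mathcal A$, the cell of $v+H\delta_ja$ contains $\hat\gamma_i^0$ for at least $N_j$ periods $i$. Let $I_a$ consist of the first $N_j$ such periods.

\emph{Step 2: fitting.} Write each monomial as $y^b=\prod_{s=1}^{|b|}[y]_{\iota(b,s)}$. For usable $v$, put
\[
\hat y_i^s=\frac{\hat\gamma_i^s-v}{H\delta_j},\qquad
\hat V_{ab}=\frac1{N_j}\sum_{i\in I_a}\prod_{s=1}^{|b|}[\hat y_i^s]_{\iota(b,s)},\qquad
\bar D_a=\frac1{N_j}\sum_{i\in I_a}\hat D_{j,i}.
\]
Let $\hat\theta=\hat V^{-1}\bar D$, or $\hat\theta=0$ if $\hat V$ is singular. The fitted polynomial is
\[
P_{j,v}(\gamma)=\sum_{b\in\mathcal A}\hat\theta_b\Big(\frac{\gamma-v}{H\delta_j}\Big)^b.
\]

\emph{Step 3: output.} Let $\Gamma$ be the finite set of $\gamma\in k^{-\beta/2}\mathbb Z^d$ such that every level $j\leq J$ has a usable $v_j$ with $\|\gamma-v_j\|\leq H'\delta_j$. Choose the lexicographically first such $v_j$. Let $u_\gamma$ be the last $m$ coordinates of $\gamma$, and define
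\[
(\check x_\gamma,\check x_\gamma^+)=\sum_{j=0}^JP_{j,v_j}(\gamma),\qquad
\check X_\gamma=(\check x_\gamma,u_\gamma),\qquad
\check Y_\gamma=\check x_\gamma^+-A\check x_\gamma-Bu_\gamma.
\]
The filter returns the pairs $(\check X_\gamma,\check Y_\gamma)$ for $\gamma\in\Gamma$.

\begin{remark}
Fitting through group averages goes back to Wald \cite{wald}. Repeated measurements were used for polynomial errors-in-variables models in \cite{hausman}, and instruments were built from polynomial filters of a single signal in \cite{kuanglin}. Here the groups have equal size, so frequently visited cells cannot dominate a fit. Taking the \emph{first} $N_j$ periods is what permits a martingale analysis in closed loop. For $\beta=1$, Step 2 is an ordinary average.
\end{remark}

\subsection{Filter Accuracy}

The first lemma shows that all fits are accurate, whether or not there is an FSC. The second shows that an FSC supplies enough of them.

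\begin{lemma}
\label{lemma:fit}
With probability at least $1-\alpha$, the event $\Omega$ holds and
\[
\|P_{j,v}(\gamma)-D_j(\gamma)\|\leq C\tau_j\delta_j^\beta
\]
for all $j\leq J$, all $v$ that are usable at level $j$, and all $\gamma\in\cB_{H'\delta_j}(v)$.
\end{lemma}

\begin{proof}
On $\Omega$, every usable $v$ is within $\delta_j$ of a label, and so it lies in a fixed cube. By (\ref{eqn:small}), there are at most $Ck^d$ pairs $(j,v)$ with $v$ in this cube. Fix one such pair, and drop the index $j$ from $\tau,\delta,N$. Put
\[
y_i=\frac{\gamma_i-v}{H\delta},\qquad\bar V_{ab}=\frac1N\sum_{i\in I_a}y_i^b,\qquad\varepsilon=\sqrt{\frac{\log(k/\alpha)}{kN}}.
\]
On $\Omega$, if $\hat\gamma_i^0$ is in the cell of $v+H\delta a$, then $\gamma_i$ and all the $\hat\gamma_i^s$ are within $\delta/2+2\rho\leq\delta$ of that point. Thus $y_i$ and the $\hat y_i^s$ are within $1/H$ of $a$. In particular, (\ref{eqn:inverse}) holds if $v$ is usable.

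We next control sums over the random groups. Fix $a$. Let $\chi_i$ be the indicator that $\hat\gamma_i^0$ lies in the cell of $v+H\delta a$ and that fewer than $N$ earlier periods had this property. This is defined whether or not $v$ is usable, and $\sum_i\chi_i\leq N$. For $s\geq1$, let $\cF_{i,s}$ be generated by $\cF_i$ and the noise in classes $0,\ldots,s-1$ of period $i$. Then $\chi_i$ is $\cF_{i,s}$-measurable, and $\cF_{i,s}\subseteq\cF_{i+1}\subseteq\cF_{i+1,s}$.

Suppose $W_i$ is $\cF_{i,s}$-measurable with $|W_i|\leq C\chi_i$. Suppose also that $Z_i$ is a $\varsigma^2$-sub-Gaussian function of the noise in class $s$ of period $i$. By (A2), $Z_i$ is independent of $\cF_{i,s}$. For each real $\theta$, the partial products of $\exp(\theta W_iZ_i-\theta^2\varsigma^2W_i^2/2)$ therefore form a supermartingale. Since $\sum_iW_i^2\leq C^2N$, Markov's inequality gives
\begin{equation}
\label{eqn:mart}
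\PP\Big(\Big|\sum_iW_iZ_i\Big|>C\varsigma\sqrt{2Nt}\Big)\leq2e^{-t}.
\end{equation}
We use (\ref{eqn:mart}) a bounded number of times for each pair $(j,v)$. If $t$ is a large constant multiple of $\log(k/\alpha)$, all the resulting bounds hold with probability at least $1-\alpha/2$. We work on the intersection of that event with $\Omega$, and suppose that $v$ is usable.

The first use has $s=q+1$, $W_i=\chi_i$, and $Z_i$ equal to a coordinate of the noise in $\hat D_{j,i}$. It gives
\begin{equation}
\label{eqn:response}
\Big\|\bar D_a-\frac1N\sum_{i\in I_a}D_j(\gamma_i)\Big\|\leq C\big(\tau^{-1/2}\varepsilon+k^{-\beta-1}\big).
\end{equation}
For the second use, telescope the products to obtain
\begin{gather*}
\hat V_{ab}-\bar V_{ab}=\frac1{NH\delta}\sum_{s=1}^{|b|}\sum_iW_i^s\,[\hat\gamma_i^s-\gamma_i]_{\iota(b,s)},\\
W_i^s=\chi_i\prod_{1\leq s'<s}[\hat y_i^{s'}]_{\iota(b,s')}\prod_{s<s'\leq|b|}[y_i]_{\iota(b,s')}.
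\end{gather*}
The weight $W_i^s$ is $\cF_{i,s}$-measurable, and on $\Omega$ it is at most $(q+1)^q\chi_i$ in absolute value. Apply (\ref{eqn:mart}) to the weights clipped at this bound, which coincide with $W_i^s$ on $\Omega$. Adding the biases gives
\begin{equation}
\label{eqn:design}
|\hat V_{ab}-\bar V_{ab}|\leq C\delta^{-1}\big(\varepsilon+k^{-\beta-1}\big).
\end{equation}
For $b=0$ the difference is exactly zero.

Let $\theta_b=(H\delta)^{|b|}\partial^bD_j(v)/b!$ be the scaled Taylor coefficients. By Lemma \ref{lemma:levels}, $\|\theta_b\|\leq C\tau\delta$ for $b\neq0$. The same lemma bounds the Taylor remainder by $C\tau\delta^\beta$ within any fixed multiple of $\delta$ from $v$. Insert these bounds, (\ref{eqn:response}), and (\ref{eqn:design}) into
\[
\hat V(\hat\theta-\theta)=(\bar D-\bar V\theta)+(\bar V-\hat V)\theta.
\]
With (\ref{eqn:inverse}), this yields
\[
\|\hat\theta-\theta\|\leq C\big(\tau\delta^\beta+\tau^{-1/2}\varepsilon+k^{-\beta-1}\big).
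\]
By (\ref{eqn:delta}), $\varepsilon^2/\tau\leq16^d\nu_\alpha/(\tau\delta^d)\leq16^d\tau^2\delta^{2\beta}$. By (\ref{eqn:small}), $k^{-\beta-1}\leq2\tau\delta^\beta$. Hence $\|\hat\theta-\theta\|\leq C\tau\delta^\beta$. Adding the Taylor remainder at $\gamma$ completes the proof.
\end{proof}

\begin{lemma}
\label{lemma:cover}
On $\Omega\cap\mathcal C_h$, every $z\in\cZ$ satisfies $\|z-\Lambda^{-1}(\gamma)\|\leq k^{-\beta/2}$ for some $\gamma\in\Gamma$.
\end{lemma}

\begin{proof}
Fix a level, write $\delta=\delta_j$, and put $\varrho=2(Hq+1)\delta\leq r_0$. By convexity, the point $z'=z+(\varrho/r_0)(z_*-z)$ has $\cB_\varrho(z')\subseteq\cZ$. So $\cB_{\varrho/2}(\Lambda(z'))\subseteq\Lambda(\cZ)$ by (\ref{eqn:bilip}). Let $v\in\delta\mathbb Z^d$ be nearest to $\Lambda(z')$. The cells of all the points $v+H\delta a$ lie in this last ball. Moreover,
\[
\|v-\Lambda(z)\|\leq\tfrac32\cdot2R\varrho/r_0+\delta/2=(H'-\tfrac12)\delta.
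\]

Let $v'$ be the center of one of these cells. The ball $\cB_{\delta/8}(v')$ contains $(2\lfloor\delta/(16h)\rfloor+1)^d\geq N_j$ points of $v'+2h\mathbb Z^d$. By the FSC and (\ref{eqn:bilip}), each of them is within $3h/4$ of a label $\gamma_i$. These labels are distinct, since the points are $2h$ apart. They satisfy $\|\hat\gamma_i^0-v'\|\leq\delta/8+3h/4+\rho<\delta/2$, and so $v$ is usable.

Finally, let $\gamma\in k^{-\beta/2}\mathbb Z^d$ be nearest to $\Lambda(z)$. Its distance from $\Lambda(z)$ is at most $k^{-\beta/2}/2\leq\delta_j/2$ for every $j$. Thus $\gamma\in\Gamma$, and (\ref{eqn:bilip}) gives the claim.
\end{proof}

\begin{theorem}
\label{theorem:filter}
Suppose $\cR_\alpha\leq c_2$, and write $z_\gamma=\Lambda^{-1}(\gamma)$. With probability at least $1-\alpha$, both of the following statements hold.
\begin{enumerate}[(a)]
\item $\|\check X_\gamma-z_\gamma\|+\|\check Y_\gamma-g(z_\gamma)\|\leq C\cR_\alpha$ for all $\gamma\in\Gamma$.
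\item If $\mathcal C_h$ occurs, then every $z\in\cZ$ is within $\cR_\alpha$ of some $z_\gamma$ with $\gamma\in\Gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Work on the event of Lemma \ref{lemma:fit}. Part (b) follows from Lemma \ref{lemma:cover}. On this event $\Gamma$ lies in a fixed cube. By Lemmas \ref{lemma:levels} and \ref{lemma:fit}, the distance from $(\check x_\gamma,\check x^+_\gamma)$ to $E_0(z_\gamma)$ is at most a constant times
\[
\tau_J^{\beta+1}+\sum_{j=0}^J\tau_j\delta_j^\beta\leq\nu_\alpha^{\frac{\beta+1}{2\beta+d+3}}+k^{-\beta-1}+C(h^\beta+\rho^\beta)+\nu_\alpha^{\frac\beta{2\beta+d}}\sum_{j=0}^J\tau_j^{\frac{d-\beta}{2\beta+d}}.
\]
If $\beta<d$, the last sum is bounded by a constant. If $\beta=d$, it equals $J+1\leq C\log k$. If $\beta>d$, it is at most a constant times its final term. In that case we use $\tau_J\geq\frac12\nu_\alpha^{1/(2\beta+d+3)}$ and the identity
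\[
\frac\beta{2\beta+d}+\frac{d-\beta}{(2\beta+d)(2\beta+d+3)}=\frac{\beta+1}{2\beta+d+3}.
\]
In all three cases the distance is at most $C\cR_\alpha$. Since $u_\gamma$ is exactly the input part of $z_\gamma$, part (a) follows.
\end{proof}

\section{Convergence Proofs}
\label{section:conv}

An oracle for LBMPC should be bounded, for robustness, and differentiable, for numerical optimization \cite{lbmpc}. The L2NW estimator has both properties. We keep it and change only its data and tuning.

\subsection{L2NW Estimator}

Fix a kernel $\kappa$ that is differentiable and nonincreasing on $[0,\infty)$, positive on $[0,1)$, and zero on $[1,\infty)$. Constants may now also depend on $\kappa$. Let $\Pi$ be the Euclidean projection onto $\cW$. If $\cR_\alpha>c_2$, set $\cO_n=0$. Otherwise, set
\begin{equation}
\label{eqn:oracle}
\cO_n(z)=\frac{\sum_{\gamma\in\Gamma}\Pi(\check Y_\gamma)\kappa(\Xi_\gamma)}{\lambda+\sum_{\gamma\in\Gamma}\kappa(\Xi_\gamma)},\qquad
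\Xi_\gamma=\frac{\|z-\check X_\gamma\|_2^2}{(C_3\cR_\alpha)^2},\qquad\lambda=\cR_\alpha,
\end{equation}
where $C_3$ is a large enough constant. We can now prove the main result.

\begin{theorem}
\label{theorem:main}
Assume (A1)--(A3). The oracle $\cO_n$ is differentiable and takes values in $\cW$. For all $n\geq2$, $k\geq3$, $h\in(0,1]$, and $\alpha\in(0,1/2]$,
\[
\PP\Big(\mathcal C_h\text{ occurs and }\sup_{z\in\cZ}\|\cO_n(z)-g(z)\|>C\cR_\alpha\Big)\leq\alpha.
\]
The constant $C$ does not depend on $n,k,h,\alpha$, or the feedback policy.
\end{theorem}

\begin{proof}
If $\cR_\alpha>c_2$, all claims follow from $0\in\cW$ and the boundedness of $\cW$. Otherwise, (\ref{eqn:oracle}) is differentiable because $\lambda>0$. It takes values in $\cW$ because it is a convex combination of $0$ and the points $\Pi(\check Y_\gamma)$.

Suppose that $\mathcal C_h$ and the event of Theorem \ref{theorem:filter} both occur, and fix $z\in\cZ$. Some $\check X_\gamma$ is within a constant times $\cR_\alpha$ of $z$, so $\Xi_\gamma\leq1/2$ for this $\gamma$ when $C_3$ is large. The weight of $0$ in the convex combination is then at most $\lambda/\kappa(1/2)$. Every $\gamma$ with positive weight has $\|z-z_\gamma\|\leq C\cR_\alpha$. Since $g$ is Lipschitz by Lemma \ref{lemma:flow}, it also has $\|\check Y_\gamma-g(z)\|\leq C\cR_\alpha$. Projection does not increase the Euclidean distance to $g(z)\in\cW$. The triangle inequality gives the result.
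\end{proof}

\begin{remark}
Fix $\alpha<1/4$ and Gaussian noise with a fixed $\sigma\leq1$. Take $\cZ=[1,2]^d$, with $L$, $R$, and $\cW$ large enough to include the family of Theorem \ref{theorem:lower}. In the range of that theorem, (\ref{eqn:rate}) is then the minimax rate up to constants whenever $\beta\neq d$ and $n\geq h^{-3d}$. Logarithmic gaps remain when $\beta=d$, when $n<h^{-3d}$, and when the noise is required to be bounded. The tuning uses $h$, $\beta$, and the constants in the assumptions; we do not address adaptation to them.
\end{remark}

\begin{remark}
To compare with (\ref{eqn:old}), let $\varepsilon_0=h+\sqrt{\log(nk)/k}\leq1$. Then $\nu\leq\varepsilon_0^{d+2}$, and so $\cR\leq4\varepsilon_0$ for every $\beta\geq1$. When $n$ grows polynomially in $k$, Lipschitz dynamics alone thus give a smaller noise term than (\ref{eqn:old}) gives for any $r$. For $\beta>1$ and a dense enough cover, the error is of order $(\log n/k)^{\beta/2}$. This is smaller than the error $k^{-1/2}$ of averaging all the measurements in one period.

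For example, take $d=2$ and $h=k^{-1/2}$, and ignore logarithms. For $\beta=1,2,3$, the bound (\ref{eqn:old}) with $r=\beta$ gives $k^{-2/5}$, $k^{-3/7}$, and $k^{-4/9}$. The optimal rates are $k^{-1/2}$, $k^{-2/3}$, and $k^{-8/11}$.
\end{remark}

\subsection{Control Law}

The rate passes to the controller through the composition argument of \cite{note}. In the formulation of \cite{lbmpc}, the state $x$ determines a feasible set of decisions $\zeta$. Each feasible pair $(x,\zeta)$ determines inputs $\check u_0,\ldots,\check u_{T-1}$ over a fixed horizon $T$. Neither the feasible set nor these inputs involve the oracle. An oracle $\cO$ enters only through the predictions
\[
\tilde x_0=x,\qquad\tilde x_{i+1}=A\tilde x_i+B\check u_i+\cO(\tilde x_i,\check u_i).
\]
The cost $\psi_\cO(x,\zeta)$ is Lipschitz in these predictions, uniformly in $(x,\zeta)$. We assume that $(\tilde x_i,\check u_i)\in\cZ$ for $i<T$ whenever $(x,\zeta)$ is feasible and $\cO(\cZ)\subseteq\cW$. The tightened constraints of LBMPC are designed to give this when $\cZ$ is the full state and input constraint set.

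\begin{corollary}
Outside an event of probability at most $\alpha$, if $\mathcal C_h$ occurs, then for every feasible $x$ and every minimizer $\hat\zeta$ of $\psi_{\cO_n}(x,\cdot)$,
\[
\psi_g(x,\hat\zeta)-\inf_\zeta\psi_g(x,\zeta)\leq C\cR_\alpha.
\]
Here $C$ also depends on $T$ and the Lipschitz constant of the cost. If in addition $\psi_g(x,\zeta)\geq\psi_g(x,\zeta^*)+\mu\|\zeta-\zeta^*\|^2$ for some feasible $\zeta^*$, some $\mu>0$, and all feasible $\zeta$, then $\|\hat\zeta-\zeta^*\|\leq(C\cR_\alpha/\mu)^{1/2}$.
\end{corollary}

\begin{proof}
Let $d_i$ be the distance between the $i$-th predictions made with $\cO_n$ and with $g$. Theorem \ref{theorem:main} and the Lipschitz continuity of $\Phi_1$ give $d_{i+1}\leq Cd_i+C\cR_\alpha$, with $d_0=0$. Hence $|\psi_{\cO_n}-\psi_g|\leq C\cR_\alpha$ at every feasible pair. For any feasible $\zeta$,
\[
\psi_g(x,\hat\zeta)\leq\psi_{\cO_n}(x,\hat\zeta)+C\cR_\alpha\leq\psi_{\cO_n}(x,\zeta)+C\cR_\alpha\leq\psi_g(x,\zeta)+2C\cR_\alpha.
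\]
This proves the first claim, and the second follows by taking $\zeta=\zeta^*$.
\end{proof}

\end{document}
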